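\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BV}{\mathbb{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{Theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]

\title{Order, Not Kernel: The Sample Complexity of U-Statistic Tests\\ for Weak High-Dimensional Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many high-dimensional location tests, including those built from generalized multivariate signs, compare a U-statistic with a cutoff and leave the norm and the kernel to the user. We determine how much these choices can achieve. We consider Gaussian data with identity covariance and any compact set of non-zero alternative means that are weak: their norms lie below an inverse polynomial in the order $m$ of the statistic and the logarithms of dimension and sample size. Among all tests that threshold a statistic of order $m$, with arbitrary measurable and possibly random kernels, the smallest sufficient sample size is determined by the leading eigenvalues of the polynomial kernels of degree at most $m$, up to a factor polynomial in $m$. Multilinear kernels attain it, and need only a covariance bound to do so. For weak $s$-sparse means of norm $\rho$ in $\BR^p$, with $s\le\sqrt p$ and $m$ even, this sample size is $s(p/s^2)^{1/m}/\rho^2$. In this regime, therefore, no norm or kernel lets a test of order two gain more than a constant factor from sparsity, even under sign-flip or permutation calibration. The proof couples the null and alternative samples so that each statistic of order $m$ is likely to keep its sign. It rests on a new restriction theorem for polynomials, which we deduce from the recently proved Gotsman--Linial bound.
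\end{abstract}

\section{Introduction}

In genomic and imaging studies, two populations may differ in a handful of features or slightly in thousands of them, and the analyst seldom knows which. In either case the difference is usually too small to be seen in one observation. A global test has to accumulate it across the sample.

The usual tool is a U-statistic. Chen and Qin \cite{CQ} average inner products of observations, Wang, Peng and Li \cite{WPL} average inner products of spatial signs, and kernel two-sample tests \cite{MMD} average other similarities. Majumdar and Chatterjee \cite{MC} bring these ideas together in
\begin{equation}\label{eq:MC}
T_{K,n}=\binom n2^{-1}\sum_{i<j}K\Big(\frac{X_i}{D(X_i)},\frac{X_j}{D(X_j)}\Big)-K(0,0),
\end{equation}
where $D$ is a norm or another scaling function. They propose tuning $D$ and $K$ to sparse or dense alternatives, and leave a principled choice of kernel for future work. This raises a basic question. \emph{Given a set of alternatives, what can the best possible kernel detect?} We answer it for weak signals, and for U-statistics of every order.

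\paragraph{Related work}
Without any restriction on the test, detecting an $s$-sparse Gaussian mean of norm $\rho$, with $s\le\sqrt p$, takes about $s\log(1+p/s^2)/\rho^2$ observations \cite{Baraud,CCT}. For particular families of smooth kernels, the asymptotic power against mean shifts does not depend on the kernel \cite{Ramdas,YZ}. Particular U-statistics of higher order are known to be more sensitive to sparse signals \cite{He,ZWS}. These results do not say what an arbitrary kernel could do.

A second line of work bounds the shift in the mean of a statistic relative to its null standard deviation. This is the low-degree method, whose sample-wise form \cite{BBHLS} covers all square-integrable kernels. Such a bound does not control power, because the variance may come from rare events. Passing from it to threshold tests is a recognized open problem \cite{DKLP,BW}. Threshold lower bounds have been proved for polynomials in non-Gaussian component analysis \cite{DKLP} and for random lifts of graphs \cite{Yu}. Hsieh et al.\ \cite{HKK} treat symmetric polynomials and subgraph counts after added noise, assuming a likelihood bound at a larger degree than that of the statistic. In \cite{DKLP} there is also an instance where thresholding beats the low-degree prediction, so some hypothesis is needed. To our knowledge, no earlier result gives matching bounds at each order for arbitrary kernels.

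\paragraph{Our contributions}
\begin{itemize}
\item For any finite family of alternatives with likelihood ratios close to one, we give an eigenvalue condition under which no statistic of order $m$ yields a useful threshold test (Theorem~\ref{thm:couple}). The condition involves only degrees up to $m$, and the kernel needs no moments, smoothness or positivity.
\item We show that a random restriction makes a polynomial on the cube nearly constant in $L^2$, with polynomial dependence on the degree (Theorem~\ref{thm:restrict}).
\item For every compact set of weak Gaussian mean shifts, we determine the sample complexity of tests of order $m$ up to a polynomial in $m$, and thus up to constants at each fixed order (Theorem~\ref{thm:mean}). For sparse shifts this gives the exact exponent at every even order (Corollary~\ref{cor:sparse}). The lower bounds extend to sign-flip and permutation tests (Corollary~\ref{cor:rand}).
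\end{itemize}

Section~\ref{sec:general} treats general testing problems and Section~\ref{sec:mean} treats location. The proofs are collected in the Appendix.

\section{Test statistics of order $m$}\label{sec:general}

We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the operator norm of a matrix, and $\BV$ for variance. The function $\sgn$ takes values in $\{-1,0,1\}$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

\paragraph{Formulation}
Let $\cF_m$ be the class of statistics
\[
F(x_1,\dots,x_n)=\sum_{S\subseteq[n],\ |S|\le m}K_S(x_i:i\in S),
\]
where the $K_S$ are arbitrary real measurable functions. It contains complete, incomplete and weighted U- and V-statistics of order $m$, and all polynomials of degree $m$ in the data. The statistic \eqref{eq:MC} is in $\cF_2$ for every $D$ and $K$. A \emph{test of order $m$} selects $F\in\cF_m$ and an interval, possibly at random but independently of the data, and rejects when $F$ falls outside the interval.

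The observations are iid, either from $P$ or from one of $Q_1,\dots,Q_d$. Assume that $L_\theta=dQ_\theta/dP$ exists and lies in $L^2(P)$. For a prior $\pi$ on $[d]$, define
\[
w(\theta,\theta')=\BE_PL_\theta L_{\theta'}-1,\qquad
W_k=\big(\sqrt{\pi_\theta\pi_{\theta'}}\,w(\theta,\theta')^k\big)_{\theta,\theta'},\qquad
\kappa=\max_{1\le k\le m}\|W_k\|^{1/k}.
\]
The matrices $W_k$ are positive semidefinite, and $W_0=\sqrt\pi\sqrt\pi^T$ has norm one.

\paragraph{A coupling for all kernels}
The next result applies even when the Neyman--Pearson test is almost error-free.

\begin{Theorem}\label{thm:couple}
There is a universal $c_0\in(0,1)$ with the following property. Let $\epsilon\in(0,1)$ and $\eta=c_0\epsilon^9m^{-29}$. Suppose that
\begin{itemize}
\item[(a)] $n\kappa\le\eta$;
\item[(b)] there is a measurable set $G$ such that, for every $\theta$,
\[
\sup_{x\in G}\,(L_\theta(x)-1)^2\le\frac{\eta}{\log(ed)},\qquad n\{P(G^c)+Q_\theta(G^c)\}\le\epsilon .
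\]
\end{itemize}
Then one can define $\theta\sim\pi$, $X\sim P^n$ and $X'$ on one probability space, with $X'\sim Q_\theta^n$ given $\theta$, so that
\[
\BP\{\sgn F(X')\ne\sgn F(X)\}\le3\epsilon\qquad\text{for every }F\in\cF_m .
\]
In particular, the $\pi$-average power of every test of order $m$ is within $6\epsilon$ of its size.
\end{Theorem}

Condition (b) says that a single observation carries little information. We have not optimized the exponents.

Condition (a) follows from a low-degree calculation. With $N$ observations, the squared low-degree advantage of statistics of order $j$ is $\chi^2_j(N)=\sum_{k=1}^j\binom Nk\BE_{\pi\otimes\pi}w^k$; see \cite{BBHLS}.

\begin{corollary}\label{cor:ld}
Assume (b), and let $N\ge2m$. The conclusion of Theorem~\ref{thm:couple} holds for $n\le\eta N/(2m)$ in each of these cases:
($i$) $\chi^2_{2m}(N)\le1$;
($ii$) $\chi^2_m(N)\le1$, $m$ is even, $\pi$ is uniform, and $w$ is invariant under a transitive group of permutations of $[d]$.
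\end{corollary}

\paragraph{Restrictions of polynomials}
The main step concerns functions on the cube $\{\pm1\}^n$, with the uniform measure and its $L^2$ norm $\|\cdot\|_2$. For $R\subseteq[n]$, let $f_{R,z}$ be the function on $\{\pm1\}^R$ obtained from $f$ by freezing the other coordinates at their values in $z$. Put $v(g)=\BV g/\|g\|_2^2$, with $v(0)=0$.

\begin{Theorem}\label{thm:restrict}
Let $f$ be a polynomial of degree at most $m$ on $\{\pm1\}^n$, and let $1/\delta$ be a positive integer. Let $R$ contain each coordinate independently with probability $\delta$, and let $z$ be uniform and independent of $R$. Then
\[
\BE\,v(f_{R,z})\le C_1m^{5/2}\delta^{1/4}
\]
for a universal constant $C_1\ge1$.
\end{Theorem}

Kabanets, Kane and Lu \cite{KKL} proved a restriction lemma of this kind with superpolynomial dependence on the degree. Our proof starts from the Gotsman--Linial bound, recently established in the preprint \cite{OpenAI}. That bound controls only the sign of $f$, whereas we need control of its coefficients. For fixed $m$, Kane's earlier bound \cite{Kane} can be used in its place. The results of this paper then keep their form, with constants depending on $m$ and different powers of $\epsilon$ and $\delta$.

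\section{Kernel tests for the mean}\label{sec:mean}

\subsection{One-sample test}

Consider $H_0:\mu=0$ against $H_a:\mu\in A$, where $A\subset\BR^p$ is compact and $0<r\le|\mu|\le\rho\le1$ on $A$. Let $n_m(A)$ be the least $n$ for which some test of order $m$, applied to $N(\mu,I_p)$ observations, has size at most $0.05$ and power at least $0.95$ throughout $A$.

For a prior $\pi$ on $A$, let $\lambda_k(\pi)$ be the largest eigenvalue of the polynomial kernel $(\mu^T\nu)^k$ on $L^2(\pi)$. Equivalently, it is the largest eigenvalue of $\int\mu^{\otimes k}(\mu^{\otimes k})^Td\pi(\mu)$. Define
\[
\kappa_m(A)=\min_\pi\ \max_{1\le k\le m}\lambda_k(\pi)^{1/k}.
\]
The minimum is attained by compactness, and $r^2/p\le\kappa_m(A)\le\rho^2$.

\begin{Theorem}\label{thm:mean}
Let $A$ be as above and $m\ge1$.
\begin{itemize}
\item[($i$)] Let $\epsilon\in(0,1)$. If $n\kappa_m(A)\le c\,\epsilon^9m^{-29}$ and $\rho\log(2np/\epsilon)\le c\,\epsilon^5m^{-16}$, then the hypotheses of Theorem~\ref{thm:couple} hold for $P=N(0,I_p)$, $Q_\mu=N(\mu,I_p)$ and some finitely supported prior on $A$.
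\item[($ii$)] If $n\ge Cm^2/\kappa_m(A)$, there is a test of order $m$, with random multilinear kernels, that works for all distributions with covariance $\Sigma\preceq I_p$. Its size is at most $0.05$, and its power is at least $0.95$ at every mean $t\mu$ with $\mu\in A$ and $t\ge1$.
\end{itemize}
Consequently, if
\begin{equation}\label{eq:weak}
\rho\log(2p/r)\le c\,m^{-16},
\end{equation}
then
\[
\frac{c\,m^{-29}}{\kappa_m(A)}\le n_m(A)\le\frac{Cm^2}{\kappa_m(A)} .
\]
\end{Theorem}

Under \eqref{eq:weak}, then, multilinear kernels are as good as any others of the same order, up to a polynomial in $m$. The proof of ($ii$) obtains them from a semidefinite program determined by $A$.

Part ($ii$) also gives a converse to Theorem~\ref{thm:couple} for general families with $L_\theta\le2$ and $Q_\theta\ne P$. Let $\phi$ list an orthonormal basis of the span of the functions $L_\theta-1$ in $L^2(P)$. Then $\phi(X_i)/\sqrt2$ has covariance at most the identity under every hypothesis. Its mean is zero under $P$, and its means under the $Q_\theta$ have inner products $w/2$. Hence $Cm^2/\min_\pi\kappa$ observations suffice for a test of order $m$.

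We now specialize to sparse alternatives.

\begin{corollary}\label{cor:sparse}
Let $A$ consist of the vectors of norm $\rho\le1$ with at most $s$ non-zero coordinates, where $1\le s\le p$. Let $m\ge2$, $\bar s=\min(s,\lfloor\sqrt p\rfloor)$ and $\psi_m=\bar s\,(p/\bar s^2)^{1/m}$. Then $\kappa_m(A)\le2m\rho^2/\psi_m$, and $\kappa_m(A)\ge\rho^2/(2\psi_m)$ for even $m$. If $\rho\log(2p/\rho)\le c\,m^{-16}$, it follows that
\[
c\,m^{-30}\,\frac{\psi_m}{\rho^2}\le n_m(A)\le Cm^2\,\frac{\psi_m}{\rho^2},
\]
where the upper bound is for even $m$.
\end{corollary}

At order two, $\psi_2=\sqrt p$ whatever the sparsity. For a single non-zero coordinate, orders $2,4,6,\dots$ need $p^{1/2},p^{1/4},p^{1/6},\dots$ times $\rho^{-2}$ observations, up to constants depending on the order.

\begin{Example}[Growing order]
Let $s=1$ and $\rho\le(\log p)^{-18}$, with $p$ large. Suppose that $n_m(A)\le(\log p)^b/\rho^2$ for a fixed $b$ and some $m\le\log p$. Then $p^{1/m}\le C(\log p)^{b+30}$, so $m$ is at least a constant multiple of $\log p/\log\log p$. Conversely, the least even $m\ge\log p/\log\log p$ gives $n_m(A)\le C(\log p)^3/\rho^2$. Thus $\log p/\log\log p$ is the order needed to come within a polylogarithmic factor of the unrestricted optimum.
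\end{Example}

\begin{Example}[Strong signals]
Some restriction on $\rho$ is necessary. The statistic $\max_j|X_{1j}|$ has order one. It detects a single coordinate of size $\rho=C\sqrt{\log(2p)}$ from one observation, although $p^{1/m}/\rho^2$ is large for fixed $m$ and large $p$.
\end{Example}

\subsection{Randomization and the two-sample problem}

In practice the cutoff comes from resampling, and so depends on the data. The coupling handles this because it does not depend on the statistic.

\begin{corollary}\label{cor:rand}
Under the hypotheses of Theorem~\ref{thm:couple}, let $F,F_1^*,\dots,F_B^*\in\cF_m$ be drawn independently of the data, and put
\[
\hat p=\frac1{B+1}\Big(1+\sum_{b=1}^B\mathbf 1\{F_b^*\ge F\}\Big).
\]
If $\BP(\hat p\le u)\le u$ under the null for all $u\in[0,1]$, then the test that rejects when $\hat p\le\alpha$ has average power at most $\alpha+4\sqrt\epsilon$, for every $B$.
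\end{corollary}

Flipping signs or permuting observations preserves the order of a statistic, so both calibrations are covered. In the two-sample problem, take the first sample from $N(0,I_p)$ and the second, of size $n$, from $N(\mu,I_p)$. The first sample can be regarded as part of the random choice of $F$ and the $F_b^*$. The lower bounds then apply to the second sample, however large the first is.

\begin{Example}[Generalized signs]
For every $\gamma>0$ there is $c_\gamma>0$ with the following property. Suppose that $n\rho^2\le c_\gamma\sqrt p$ and $\rho\log(2np)\le c_\gamma$. Then for every $D$ and $K$, the level-$\alpha$ sign-flip test based on \eqref{eq:MC} has power at most $\alpha+\gamma$ at $N(\pm\rho e_j,I_p)$ for some coordinate $j$ and some sign. This follows from Theorem~\ref{thm:mean}($i$) and Corollaries~\ref{cor:sparse} and~\ref{cor:rand}. The same holds for two-sample permutation tests with a fixed kernel, including maximum mean discrepancy tests.

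By comparison, the unscaled linear kernel detects every mean of norm $\rho$ once $n\rho^2\ge C\sqrt p$. The largest coordinate of the sample mean detects $\pm\rho e_j$ once $n\rho^2\ge C\log(2p)$. In this regime, tuning $D$ and $K$ as proposed in \cite{MC} can improve constants, but it cannot adapt the rate to sparsity.
\end{Example}

\section{Conclusion}

For weak Gaussian shifts, the order of a U-statistic and the geometry of the alternatives fix the best attainable sample size, up to a polynomial in the order. Adapting to sparsity requires a higher order, or a statistic of another type. Our lower bounds do not cover kernels, centers or scales that are estimated from the test sample itself. They also leave open the signals that exceed \eqref{eq:weak} but are not yet visible in one observation, and the correct power of $m$.

\section*{Appendix}
\appendix
\section{Proofs of theoretical results}

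For a function $g$ on the cube, we write $g(z)=\sum_S\hat g(S)z^S$, where $z^S=\prod_{i\in S}z_i$. We use the following known facts.
\begin{itemize}
\item[(F1)] \emph{Gotsman--Linial bound} \cite{OpenAI}. If a polynomial of degree at most $m$ has no zeros on $\{\pm1\}^N$, its sign has average sensitivity at most $8m\sqrt N$. That is, flipping a uniformly chosen coordinate of a uniform point changes the sign with probability at most $8m/\sqrt N$.
\item[(F2)] \emph{Hypercontractivity} \cite[Chapters 9--10]{OD}. If $u$ has degree at most $m$ and $q\ge2$, then $\|u\|_q\le(q-1)^{m/2}\|u\|_2$. Call uniform points $z,z'$ $t$-correlated if the pairs $(z_i,z_i')$ are independent with $\BE z_iz_i'=t$. For such points and any function $\phi$, $\BE\phi(z)\phi(z')\le\|\phi\|_{1+|t|}^2$.
\item[(F3)] \emph{Matrix Chernoff bound} \cite[Theorem 5.1.1]{Tropp}. For independent positive semidefinite $d\times d$ matrices with $\|M_i\|\le L$, we have $\BE\|\sum M_i\|\le2\|\sum\BE M_i\|+L\log d$.
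\item[(F4)] \emph{Schur's inequality}. The entrywise product of two positive semidefinite matrices satisfies $\|M\circ M'\|\le\|M\|\max_iM'_{ii}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:couple}]
We use Theorem~\ref{thm:restrict}, which is proved independently below. Let $\delta$ be the largest reciprocal of an integer with $13C_1m^{7/2}\delta^{1/4}\le\epsilon$. Then $\delta\ge c\epsilon^4m^{-14}$. For $c_0$ small enough, it follows that
\begin{equation}\label{eq:eta}
8e\eta\le\epsilon\delta^2/(2m).
\end{equation}
Put $\beta=\{\eta/\log(ed)\}^{1/2}$. By \eqref{eq:eta}, $2\beta\le\delta$.

\emph{Step 1: the coupling.}
Each observation will be selected from two null candidates. A similar device is used in \cite{BOW} to transfer noise sensitivity from the cube to product spaces. Let $Y=(Y_i^{+},Y_i^{-})_{i\le n}$ consist of $2n$ iid draws from $P$. Set
\[
b_\theta(y,y')=\{L_\theta(y)-L_\theta(y')\}\mathbf 1\{y,y'\in G\},\qquad b_{\theta,i}=b_\theta(Y_i^+,Y_i^-).
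\]
Then $|b_{\theta,i}|\le2\beta\le\delta$.

Independently draw $\theta\sim\pi$, and $R$ and $z$ as in Theorem~\ref{thm:restrict}. For $i\notin R$, put $z_i'=z_i$. For $i\in R$, draw $z_i'\in\{\pm1\}$ afresh and independently, with mean $b_{\theta,i}/\delta$. Define
\[
X_i=Y_i^{z_i},\qquad\tilde X_i=Y_i^{z_i'}.
\]
Clearly $X\sim P^n$. Given $(\theta,Y)$, the $z_i'$ are independent with means $b_{\theta,i}$. Since $b_\theta$ is antisymmetric, the $\tilde X_i$ are iid given $\theta$, with $P$-density $1+\int b_\theta(y,y')\,dP(y')$. Without the indicator in $b_\theta$, this density would equal $L_\theta(y)$. The total variation distance between the law of $\tilde X_i$ and $Q_\theta$ is therefore at most
\[
\frac12\iint_{(G\times G)^c}\{L_\theta(y)+L_\theta(y')\}\,dP(y)\,dP(y')\le Q_\theta(G^c)+P(G^c).
\]
By (b) and maximal coupling, there is $X'$ with law $Q_\theta^n$ given $\theta$ such that $\BP(X'\ne\tilde X)\le\epsilon$.

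\emph{Step 2: the biases are spread over many directions.}
Let $\Delta_i$ be the diagonal matrix with entries $b_{\theta,i}$, $\theta\in[d]$. Put $\Delta_U=\prod_{i\in U}\Delta_i$ and
\[
\Gamma_k=\sum_{|U|=k}\Delta_UW_0\Delta_U .
\]
For all real coefficients $t_U$,
\begin{equation}\label{eq:gram}
\sum_\theta\pi_\theta\Big(\sum_{|U|=k}t_Ub_\theta^U\Big)^2=\Big|\sum_{|U|=k}t_U\Delta_U\sqrt\pi\Big|^2\le\|\Gamma_k\|\sum_{|U|=k}t_U^2,
\end{equation}
where $b_\theta^U=\prod_{i\in U}b_{\theta,i}$.

To bound $\Gamma_k$ for $1\le k\le m$, fix a partition of $[n]$ into classes $J_1,\dots,J_k$, possibly empty. Let $\cE_j(M)=\sum_{i\in J_j}\Delta_iM\Delta_i$. These random maps are independent and preserve positive semidefiniteness. They are entrywise multiplications, so they commute with $M\mapsto w\circ M$.

Let $M\succeq0$ be fixed. Each summand of $\cE_j(M)$ has norm at most $4\beta^2\|M\|$. Removing the indicator, which is the same for all $\theta$, can only increase a summand in the semidefinite order. Hence $\BE\,\cE_j(M)\preceq2n\,w\circ M$.

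Write $u_{j,l}=\BE\|\cE_j\cdots\cE_1(W_l)\|$. Applying (F3) conditionally on $\cE_1,\dots,\cE_{j-1}$ gives
\[
u_{j,l}\le4n\,u_{j-1,l+1}+4\beta^2(\log d)\,u_{j-1,l}.
\]
As $u_{0,l}\le\kappa^l$ for $0\le l\le m$, we obtain $u_{k,0}\le(4n\kappa+4\beta^2\log d)^k\le(8\eta)^k$.

The matrix $\cE_k\cdots\cE_1(W_0)$ is the part of $\Gamma_k$ coming from the sets $U$ that meet every class once. If the class of each index is chosen independently and uniformly, a given $U$ has this property with probability $k!/k^k\ge e^{-k}$. Averaging over partitions and using convexity of the norm, we get $\BE\|\Gamma_k\|\le(8e\eta)^k$. By \eqref{eq:eta} and Markov's inequality, the event
\[
\Omega=\big\{\|\Gamma_k\|\le(\delta^2/m)^k\text{ for all }1\le k\le m\big\}
\]
has probability at least $1-\sum_{k\ge1}(\epsilon/2)^k\ge1-\epsilon$. It depends only on $Y$.

\emph{Step 3: the sign is preserved.}
Fix $F\in\cF_m$. Given $Y$, the function $f(z)=F(Y_1^{z_1},\dots,Y_n^{z_n})$ is a sum of functions of at most $m$ coordinates. It is thus a polynomial of degree at most $m$.

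Condition on $Y\in\Omega$, on $R$, and on the coordinates of $z$ outside $R$. This fixes $g=f_{R,z}$, while $\theta$ still has law $\pi$ and $z_R$ is still uniform. We have $F(X)=g(z_R)$ and $F(\tilde X)=g(z'_R)$. Let $u=g-\hat g(\emptyset)$ and $a=(b_{\theta,i}/\delta)_{i\in R}$. Expanding around $a$,
\[
u(z_R')=\sum_{T\subseteq R}(z_R'-a)^T\,u_T(a),\qquad u_T(a)=\sum_{U\subseteq R\setminus T}\hat u(T\cup U)\,a^U,
\]
where the superscripts denote products over the indicated sets. Given $\theta$, the products $(z_R'-a)^T$ are orthogonal and have second moments at most one. Split each $u_T(a)$ into its $m+1$ homogeneous parts. By Cauchy--Schwarz and \eqref{eq:gram},
\begin{align*}
\BE\,u(z_R')^2&\le(m+1)\sum_T\sum_{U\subseteq R\setminus T}m^{-|U|}\,\hat u(T\cup U)^2\\
&=(m+1)\sum_S(1+1/m)^{|S|}\,\hat u(S)^2\le e(m+1)\,\BV g .
\end{align*}
Also $\BE\,u(z_R)^2=\BV g$.

Suppose that $g\ne0$ and $v(g)\le1/2$. Then $\BV g/\hat g(\emptyset)^2\le2v(g)$. By Chebyshev's inequality, $g(z_R)$ and $g(z_R')$ both have the sign of $\hat g(\emptyset)$, except with probability at most
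\[
2\{1+e(m+1)\}\,v(g)\le13m\,v(g).
\]
If $g=0$ or $v(g)>1/2$, the probability that their signs differ is trivially at most $13m\,v(g)$. Averaging and applying Theorem~\ref{thm:restrict} given $Y$,
\[
\BP\{\sgn F(X')\ne\sgn F(X)\}\le\BP(X'\ne\tilde X)+\BP(\Omega^c)+13C_1m^{7/2}\delta^{1/4}\le3\epsilon .
\]
Finally, membership of $F$ in an interval is determined by the signs of at most two statistics of the form $F-t$, which lie in $\cF_m$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ld}]
All terms of $\chi_j^2(N)$ are non-negative, since $\BE w^k=\sqrt\pi^TW_k\sqrt\pi$. Hence $\chi^2_j(N)\le1$ implies $\BE w^j\le\binom Nj^{-1}\le(j/N)^j$. In case ($i$), the Frobenius norm gives $\|W_k\|\le(\BE w^{2k})^{1/2}\le(\BE w^{2m})^{k/(2m)}$. In case ($ii$), every absolute row sum of $W_k$ equals $\BE|w|^k$, so $\|W_k\|\le(\BE w^m)^{k/m}$. In both cases $\kappa\le2m/N$, and (a) holds.
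\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restrict}]
We first treat restrictions with few free coordinates. We then reduce to that case by merging coordinates into random buckets, a construction used for noise sensitivity in \cite{Peres}.

\emph{Step 1: few free coordinates.}
Let $f$ have degree at most $m$ on $\{\pm1\}^N$. Let $J$ be a uniformly random $\ell$-subset of $[N]$, and let $z$ be uniform. We claim that
\begin{equation}\label{eq:few}
\BE\,v(f_{J,z})\le144\,m\,\ell\,N^{-1/4}.
\end{equation}
This is trivial unless $N\ge16$ and $\ell\le N^{1/4}$. We may also assume that $f$ has no zeros on the cube. Indeed, $f+t$ has none for small $t\neq0$, and $v(g+t)\to v(g)$ as $t\to0$ for every $g$.

Let $k=\lceil N^{1/4}\rceil$, so that $\ell\le k\le\min(2N^{1/4},N/2)$. Order the coordinates at random as $i_1,\dots,i_N$, and put $J_j=\{i_1,\dots,i_j\}$ and $f_j=f_{J_j,z}$. For a non-zero function $g$, let
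\[
\iota(g)=\sum_{S\ni i_1}\hat g(S)^2\Big/\|g\|_2^2
\]
be the normalized influence of $i_1$. The sum of the normalized influences of all coordinates lies between $v(g)$ and the degree of $g$. Given $J_j$ and $z$, the index $i_1$ is uniform in $J_j$. Therefore
\begin{equation}\label{eq:ends}
\BE\,v(f_\ell)\le\ell\,\BE\,\iota(f_\ell),\qquad\BE\,\iota(f_k)\le m/k .
\end{equation}

We compare consecutive terms, for $1\le j<k$. Fixing coordinate $i_{j+1}$ splits $f_{j+1}$ into two functions on $\{\pm1\}^{J_j}$. One is $f_j$. The other, $f_j'$, is obtained by flipping coordinate $i_{j+1}$ of $z$. The number $\iota(f_{j+1})$ is a convex combination of $\iota(f_j)$ and $\iota(f_j')$. Moreover, $\iota(g)$ is the squared norm of a fixed orthogonal projection of $g/\|g\|_2$. Consequently
\[
|\iota(f_{j+1})-\iota(f_j)|\le|\iota(f_j')-\iota(f_j)|\le2\angle(f_j,f_j'),
\]
where $\angle$ is the angle in $L^2$.

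Let $\gamma$ be an independent standard Gaussian vector in $L^2(\{\pm1\}^{J_j})$. The inner products $\langle\gamma,f_j\rangle$ and $\langle\gamma,f_j'\rangle$ have opposite signs with probability $\angle(f_j,f_j')/\pi$. For fixed $\gamma$ and $J_j$, the map $z\mapsto\langle\gamma,f_{J_j,z}\rangle$ is a polynomial of degree at most $m$ in the $N-j$ frozen coordinates. For almost every $\gamma$ it has no zeros. The index $i_{j+1}$ is uniform among those coordinates, so (F1) gives
\[
\BE\angle(f_j,f_j')\le8\pi m/\sqrt{N-j}.
\]
Summing over $\ell\le j<k$ and using \eqref{eq:ends},
\[
\BE\,\iota(f_\ell)\le\frac mk+16\pi mk\sqrt{2/N}\le144\,mN^{-1/4}.
\]
This proves \eqref{eq:few}.

\emph{Step 2: merging coordinates preserves relative variance.}
Fix $\ell=200m^2$, and let $g$ have degree at most $m$ on $\{\pm1\}^R$. Give each $i\in R$ a uniform bucket $h(i)\in[\ell]$ and a uniform sign $\sigma_i$, all independent. Define
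\[
g^*(y)=g\big((\sigma_iy_{h(i)})_{i\in R}\big),\qquad y\in\{\pm1\}^\ell .
\]
We claim that
\begin{equation}\label{eq:hash}
\BE\,v(g^*)\ge v(g)/3000 .
\end{equation}
We may assume that $u=g-\hat g(\emptyset)$ is non-zero. Define $u^*$ in the same way. For fixed $y,y'$, the points $(\sigma_iy_{h(i)})_i$ and $(\sigma_iy'_{h(i)})_i$ are uniform and $t$-correlated, with $t=y^Ty'/\ell$. In particular $\BE\|u^*\|_2^2=\|u\|_2^2$ and $\BE\|g^*\|_2^2=\|g\|_2^2$. For independent uniform $y,y'$, the variable $t$ is an average of $\ell$ independent signs. Both parts of (F2) now give
\[
\BE\|u^*\|_2^4\le\BE_t\|u\|_{2+2|t|}^4\le\|u\|_2^4\,\BE e^{4m|t|}\le2e^{8m^2/\ell}\|u\|_2^4\le2.1\,\|u\|_2^4 .
\]
By the Paley--Zygmund inequality, $\|u^*\|_2^2\ge\|u\|_2^2/2$ with probability at least $1/9$.

The same representation gives
\[
\BE\,\widehat{u^*}(\emptyset)^2=\sum_{S\ne\emptyset}\hat u(S)^2\,\BE t^{|S|}\le\|u\|_2^2/\ell,
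\]
because the odd moments of $t$ vanish and its positive even moments are at most $1/\ell$. By Markov's inequality, each of the events $\{\widehat{u^*}(\emptyset)^2>\|u\|_2^2/4\}$ and $\{\|g^*\|_2^2>50\|g\|_2^2\}$ has probability at most $1/50$. Since $\BV g^*=\|u^*\|_2^2-\widehat{u^*}(\emptyset)^2$, we have $v(g^*)\ge v(g)/200$ with probability at least $1/9-2/50>1/15$. This proves \eqref{eq:hash}.

\emph{Step 3: conclusion.}
Let $f$ be as in the theorem and $N=\ell/\delta$. Assign the $n$ coordinates independently to $N$ buckets, with independent signs. This gives a polynomial $\tilde f(y)=f((\sigma_iy_{h(i)})_{i\le n})$ of degree at most $m$ on $\{\pm1\}^N$. Let $J$ be a uniform $\ell$-subset of $[N]$, and let $y$ be uniform.

The set $R=h^{-1}(J)$ contains each coordinate independently with probability $\delta$. The values $z_i=\sigma_iy_{h(i)}$, $i\notin R$, are uniform. Given $J$, $R$ and these values, the buckets of the coordinates in $R$ are independent and uniform in $J$, and their signs are independent and uniform. Thus $\tilde f_{J,y}$ has the conditional law of $(f_{R,z})^*$. By \eqref{eq:hash} and \eqref{eq:few},
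\[
\BE\,v(f_{R,z})\le3000\,\BE\,v(\tilde f_{J,y})\le Cm\,\ell^{3/4}\delta^{1/4}\le C_1m^{5/2}\delta^{1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
\emph{Part ($i$).}
The numbers $\lambda_1(\pi),\dots,\lambda_m(\pi)$ depend only on the moments of $\pi$ up to degree $2m$. By Carath\'eodory's theorem, some prior attaining $\kappa_m(A)$ has $d\le(p+1)^{2m}$ atoms. We use this prior.

Here $L_\mu(x)=\exp(\mu^Tx-|\mu|^2/2)$, and
\[
w(\mu,\nu)=e^{\mu^T\nu}-1=(\mu^T\nu)\,\varphi(\mu^T\nu),\qquad\varphi(t)=\sum_{j\ge0}\frac{t^j}{(j+1)!}.
\]
The kernel $\varphi(\mu^T\nu)^k$ is positive semidefinite, and its diagonal is at most $2^k$ because $\rho\le1$. By (F4), $\|W_k\|\le2^k\lambda_k(\pi)$. Hence $\kappa\le2\kappa_m(A)$, and (a) holds.

For (b), let $\beta^2=\eta/\log(ed)$ and
\[
G=\{x:|\mu^Tx|\le\beta/4\text{ for every atom }\mu\}.
\]
Both $\log(ed)$ and $\log(4nd/\epsilon)$ are at most $Cm\log(2np/\epsilon)$. The assumption on $\rho$ therefore gives
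\[
128\,\rho^2\log(4nd/\epsilon)\le\beta^2,
\]
and in particular $\rho^2\le\beta/8$. On $G$ we have $|\log L_\mu|\le\beta/2$, so $|L_\mu-1|\le\beta$. Under $P$ or any $Q_\nu$, the variable $\mu^TX_i$ is normal, with absolute mean and variance at most $\rho^2$. Thus
\[
n\{P(G^c)+Q_\nu(G^c)\}\le4nd\exp\{-\beta^2/(128\rho^2)\}\le\epsilon .
\]

\emph{Part ($ii$).}
Write $\kappa_*=\kappa_m(A)$. Consider tuples $(M_1,\dots,M_m)$, where $M_k$ is a positive semidefinite operator on $(\BR^p)^{\otimes k}$ supported on the symmetric tensors and $\sum_k\tr M_k=1$. By the definition of $\kappa_*$,
\[
\min_\pi\max_{(M_k)}\sum_{k=1}^m\kappa_*^{-k}\int\langle\mu^{\otimes k},M_k\mu^{\otimes k}\rangle\,d\pi(\mu)\ge1 .
\]
The objective is bilinear and continuous on compact convex sets. By the minimax theorem, one tuple satisfies
\begin{equation}\label{eq:dual}
\sum_{k=1}^m\kappa_*^{-k}\langle\mu^{\otimes k},M_k\mu^{\otimes k}\rangle\ge1
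\end{equation}
for all $\mu\in A$. The inequality persists when $\mu$ is multiplied by $t\ge1$.

Let $\tr_i$ denote the partial trace over $i$ tensor factors. Put $M_0=0$ and $H_j=\sum_{k=j}^m\tr_{k-j}M_k$. Each $H_j$ is supported on the symmetric tensors, and
\[
H_0=1,\qquad\tr H_j\le1,\qquad H_j\succeq M_j,\qquad\tr_iH_j\preceq H_{j-i}.
\]
Let $\tau=n/(400m^2)$, and take $C$ so large that $\tau\kappa_*/2\ge10^4$. As $\kappa_*\le1$, this also ensures $n\ge m$. With $\Sym$ denoting symmetrization, define
\[
U_j=\binom nj^{-1}\sum_{|S|=j}\Sym\bigotimes_{i\in S}X_i,\qquad F=\sum_{j=1}^m\tau^{j/2}\langle T_j,U_j\rangle,
\]
where the tensors $T_j\sim N(0,H_j)$ are independent of each other and of the data. The test rejects when $|F|>1$. It has order $m$. Given the data, $F$ is centered normal with variance $V=\sum_j\tau^j|H_j^{1/2}U_j|^2$.

Under the null, the terms of $U_j$ are orthogonal, so
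\[
\BE F^2=\sum_{j=1}^m\tau^j\binom nj^{-1}\tr(H_j\Sigma^{\otimes j})\le\sum_{j\ge1}(m\tau/n)^j\le1/399 .
\]
This bounds the size.

Now let the mean $\mu$ satisfy \eqref{eq:dual}, and put $a_j=\langle\mu^{\otimes j},H_j\mu^{\otimes j}\rangle$. By \eqref{eq:dual}, some $k\ge1$ has $a_k\ge(\kappa_*/2)^k$, and hence $\tau^ka_k\ge10^4$. Choose $j\in\{0,\dots,m\}$ to maximize $\tau^ja_j$. Since $a_0=1$, we have
\[
j\ge1,\qquad\tau^ja_j\ge10^4,\qquad a_{j-i}\le\tau^ia_j\quad(1\le i\le j).
\]
Writing $\xi_S=\bigotimes_{l\in S}(X_l-\mu)$, the Hoeffding decomposition of $U_j$ is
\[
U_j-\mu^{\otimes j}=\sum_{i=1}^j\binom ji\binom ni^{-1}\sum_{|S|=i}\Sym\big(\mu^{\otimes(j-i)}\otimes\xi_S\big).
\]
Terms with different $S$ are uncorrelated. From $\Sigma\preceq I_p$ and $\tr_iH_j\preceq H_{j-i}$, we get $\BE|H_j^{1/2}(\mu^{\otimes(j-i)}\otimes\xi_S)|^2\le a_{j-i}$. Therefore
\[
\BE\big|H_j^{1/2}(U_j-\mu^{\otimes j})\big|^2\le\sum_{i=1}^j\binom ji^2\binom ni^{-1}a_{j-i}\le a_j\sum_{i\ge1}\Big(\frac{m^2\tau}n\Big)^i=\frac{a_j}{399}.
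\]
With probability at least $1-4/399$, it follows that $V\ge\tau^ja_j/4\ge2500$. On this event, the conditional probability of $|F|\le1$ is at most $1/50$. The type II error is thus less than $0.05$.

\emph{The bounds on $n_m(A)$.}
The upper bound is part ($ii$). For the lower bound take $\epsilon=0.1$ and any $n\le c\,m^{-29}/\kappa_*$. Then $n\le p/r^2$, so $\log(2np/\epsilon)\le C\log(2p/r)$. With small enough constants, \eqref{eq:weak} implies the hypotheses of part ($i$). A test of order $m$ and size at most $0.05$ then has average power at most $0.65$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Take $\bar s$ disjoint blocks of $q=\lfloor p/\bar s\rfloor$ coordinates. Note that $q\ge\bar s$ and $q\ge p/(2\bar s)$. Let $\pi$ choose one coordinate and one sign uniformly in each block, and give the chosen coordinates magnitude $\rho/\sqrt{\bar s}$.

For a fixed atom $\mu$ and $\nu\sim\pi$, we have $|\mu^T\nu|\le\rho^2Z/\bar s$, where $Z\sim\mathrm{Bin}(\bar s,1/q)$ counts the shared coordinates. The moment $\BE Z^m$ is a sum of factorial moments, one for each of the at most $m^m$ partitions of $[m]$. Each is at most $\bar s/q$, since $\bar s/q\le1$. Hence $\BE Z^m\le2m^m\bar s^2/p$. Bounding the operator norm by the largest absolute row sum, for $k\le m$,
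\[
\lambda_k(\pi)^{1/k}\le\frac{\rho^2}{\bar s}(\BE Z^k)^{1/k}\le\frac{\rho^2}{\bar s}(\BE Z^m)^{1/m}\le\frac{2m\rho^2}{\psi_m}.
\]

In the other direction, let $k$ be even and consider the unit tensor $T=p^{-1/2}\sum_je_j^{\otimes k}$. By Jensen's inequality, every $\mu\in A$ satisfies
\[
\langle T,\mu^{\otimes k}\rangle=p^{-1/2}\sum_j\mu_j^k\ge p^{-1/2}s\,(\rho^2/s)^{k/2}.
\]
So $\lambda_k(\pi)\ge(s^2/p)(\rho^2/s)^k$ for every prior. If $s\le\sqrt p$, take $k=m$ to obtain $\kappa_m(A)\ge\rho^2/\psi_m$. Otherwise take $k=2$. Since $\psi_m\ge\bar s\ge\sqrt p/2$ in that case, $\kappa_m(A)\ge\rho^2/\sqrt p\ge\rho^2/(2\psi_m)$. The bounds on $n_m(A)$ follow from Theorem~\ref{thm:mean} with $r=\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rand}]
Use the same random statistics for $X$ and $X'$. Each difference $F_b^*-F$ lies in $\cF_m$, so Theorem~\ref{thm:couple} gives $\BE|\hat p(X')-\hat p(X)|\le3\epsilon$. For any $t>0$,
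\[
\BP\{\hat p(X')\le\alpha\}\le\BP\{\hat p(X)\le\alpha+t\}+3\epsilon/t\le\alpha+t+3\epsilon/t .
\]
Taking $t=\sqrt\epsilon$ completes the proof.
\end{proof}

\end{document}
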